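# K-means versus Principal Component Analysis with Many Clusters: Sample-Size Thresholds for the Cluster Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal component analysis (PCA) is a continuous relaxation of K-means clustering, and the two are often expected to find the same subspace. We determine when they do for a mixture of $K\to\infty$ equally weighted standard Gaussians with orthogonal means. The dimension is $d\ge K^2$, and the means have squared length $2c\log K$ for a fixed positive $c\ne1$.

The between-cluster scatter of the *globally optimal* K-means partition changes from uninformative to correct at sample size $dK^{1+2(1-\sqrt c)_+^2}$, up to powers of $\log K$. For PCA the change occurs at $dK^2$. Hence for $c<3/2-\sqrt2$ exact K-means needs polynomially more data than its relaxation, and for larger $c$ polynomially less. In the first case K-means in the PCA subspace succeeds where the global optimum fails. We also find the best possible threshold. For $c<1$, K-means attains its exponent only at $c=1/4$.

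## 1. Introduction

Clustering and dimension reduction are two standard ways to summarize high dimensional data. Building on Zha et al. (2002), Ding and He (2004) showed that the leading $K-1$ principal components solve a relaxation of K-means. Within the relaxation they identified the subspace of the centroids with the principal subspace. Their experiments also showed that K-means becomes more accurate after PCA reduction.

Two questions remain. Does the exact K-means solution find the subspace that PCA finds? Does PCA reduction merely help a local search, or can it improve on the global optimum?

Worst-case results (Drineas et al., 2004; Cohen et al., 2015) compare objective values and do not locate the centroids. Guarantees for spectral clustering of mixtures assume enough separation to recover labels (Vempala & Wang, 2004; Löffler et al., 2021). With many clusters, exhaustive search can succeed below the PCA threshold (Banks et al., 2018). Even et al. (2024) analyze exact K-means when the squared separation is at least a large multiple of $\log K$. Lederman et al. (2026) exhibit a failure in high dimension, but it concerns fixed points of Lloyd's iteration.

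Here we answer both questions for a symmetric Gaussian mixture. To our knowledge, the threshold of the global optimum for many overlapping clusters was not known.

**The model.** Let $e_1,\dots,e_K\in\mathbb R^d$ be unknown orthonormal vectors. We observe
$$x_i=\sqrt\Delta\,e_{y_i}+z_i,\qquad i=1,\dots,n,$$
with independent uniform labels $y_i$ and noise $z_i\sim\gamma=N(0,I_d)$. Put
$$L=\log K,\qquad r=\sqrt{2L},\qquad \Delta=2cL,$$
where $c>0$, $c\neq1$, is fixed. Limits are taken as $K\to\infty$, with $d\ge K^2$ and $n>K$ depending on $K$. We write "whp" for "with probability tending to one".

The Bayes classifier is $j^*(x)=\arg\max_j\langle e_j,x\rangle$. For $c<1$ even this rule mislabels most points, although the directions of the means can still be learned.

K-means minimizes $\sum_k\sum_{i\in C_k}|x_i-m_k|^2$, where cluster $C_k$ has size $n_k$ and centroid $m_k$. Let $(\lambda_k,u_k)$ be the leading eigenpairs of the sample covariance. The relaxation identifies the matrices
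$$S_{\rm KM}=\sum_k\frac{n_k}n(m_k-\bar x)(m_k-\bar x)^T,\qquad S_{\rm PCA}=\sum_{k<K}\lambda_ku_ku_k^T .$$
Here $S_{\rm KM}$ always refers to a global minimizer.

The true cluster subspace is $M=\mathrm{span}(e_j-e_k)$, with projection $\Pi$. The true between-class scatter is proportional to $\Pi$. For nonzero $S\succeq0$ we measure agreement in trace norm:
$$\Omega(S)=1-\frac12\Big\|\frac S{\operatorname{tr}S}-\frac\Pi{K-1}\Big\|_1\in[0,1].$$
For any subspace $W\subset M$ with projection $\Pi_W$,
$$\Omega(S)\le\frac{\operatorname{tr}(\Pi_WS)}{\operatorname{tr}S}+1-\frac{\dim W}{K-1}.\tag{1}$$

**Results.** For each method, $\Omega$ jumps from $0$ to $1$ at $n/d=K^s$, up to powers of $L$:

| Method | Exponent |
|---|---|
| Exact K-means (Theorem 3.1) | $s_{\rm KM}=1+2(1-\sqrt c)_+^2$ |
| PCA (Theorem 2.1) | $2$ |
| Best estimator (Theorem 2.3) | $s_0=2-2c$ for $c\le\frac13$; $\ \frac{(1+c)^2}{4c}$ for $\frac13\le c<1$; $\ 1$ for $c>1$ |

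**Notation.** Constants $C,c'>0$ depend only on $c$. We write $a\lesssim b$ or $a=\tilde O(b)$ when $a\le L^Cb$ for large $K$. The constant $B=B(c)$ in the theorems is sufficiently large and is chosen last. The standard normal density, distribution function and tail are $\phi,\Phi,\bar\Phi$.

Except in Theorem 2.3(a), all procedures are translation invariant. We therefore shift the means to $\mu_j=\sqrt\Delta(e_j-\bar e)$, where $\bar e=K^{-1}\sum_je_j$. Let $P$ be the shifted mixture, and let $P_n,\gamma_n$ be the empirical laws of the $x_i$ and the $z_i$. Several arguments use only
$$\sum_j\mu_j=0,\qquad\sum_j\mu_j\mu_j^T\preceq\Delta I,\qquad\langle e_j,\mu_j\rangle\ge\sqrt\Delta-\varepsilon,\qquad\varepsilon\le L^{-5}.\tag{2}$$
The model satisfies (2) with $\varepsilon=\sqrt\Delta/K$.

## 2. Principal components and the information limit

The PCA threshold is the one expected from spiked covariance theory (Baik et al., 2005; Paul, 2007). We include a proof because the rank grows.

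**Theorem 2.1.** In probability, $\Omega(S_{\rm PCA})\to1$ if $n/d\ge K^2L^B$, and $\Omega(S_{\rm PCA})\to0$ if $n/d\le K^2L^{-B}$.

*Proof.* The covariance is $I+(\Delta/K)\Pi$. By (2), $K^{-1}\sum_j\exp(\langle v,\mu_j\rangle^2/2c)\le2$ for unit $v$, so $P$ has bounded sub-Gaussian norm. For $n\ge d$ the sample covariance therefore has operator norm error $O(\sqrt{d/n})$ whp. In the first case, the Davis–Kahan theorem gives, for the leading $K-1$ directions,
$$\|\hat\Pi-\Pi\|_{\rm op}\le L^{-B/2}.\tag{3}$$
Since $\lambda_k=1+o(1)$, the first claim follows.

For the second, assume $n/d\ge\sqrt K$; Theorem 2.3(a) below covers smaller samples. Split the $n\times d$ data matrix as $[X_1,Z_2]$ along $\mathrm{span}(e_j)$ and its complement. Whp $\|X_1\|^2\le n(1+\Delta/K+C\sqrt{K/n})$.

Fix $w_1\in\mathbb R^K$ with $|w_1|=t\le1$. Given $X_1$, the Sudakov–Fernique inequality yields
$$\mathbb E\max_{|w_2|^2=1-t^2}|X_1w_1+Z_2w_2|\le\sqrt{|X_1w_1|^2+(1-t^2)n}+\sqrt{(1-t^2)d}.$$
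The right side is at most $\sqrt n+\sqrt{(1-t^2)d}+o(\sqrt d)$. Gaussian concentration and a $K^{-3}$-net make this bound uniform in $w_1$, because $KL=o(d)$. Centering the data preserves it.

On the other hand, interlacing and the semicircle law for $Z_2$ (Bai & Yin, 1988) show that the top $K=o(d)$ singular values of the centered data are at least $\sqrt n+\sqrt d-o(\sqrt d)$. So each leading direction has $t=o(1)$, uniformly. Apply (1) with $W=M$. □

### Tails of projections

For unit $v$ put $p(v,u)=P(\langle v,x\rangle>u)$. Call $v$ *aligned* if $\langle v,\mu_j\rangle>\sqrt\Delta-L^{-5}$ for some $j$. By (2), this implies $|v-e_j|\le L^{-2}$.

**Lemma 2.2.** Assume (2) and $u\ge\sqrt\Delta+2$. For every unit $v$ and every $k$,
$$p(v,u)\le\bar\Phi(u)+\bar\Phi(u-\sqrt\Delta)/K,\tag{4}$$
$$p(e_k,u)-p(v,u)\ge(\delta-\varepsilon)\,\phi(u-\sqrt\Delta)/K.\tag{5}$$
Here $\delta=0$ in general, and $\delta=L^{-C}$ if $v$ is not aligned and $u\le3r$. For $u\le3r$ and $m=1,2$,
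$$\sum_j\phi(u-\langle v,\mu_j\rangle)^m\lesssim K\phi(u)^m+\phi(u-\sqrt\Delta)^m.\tag{6}$$

*Proof.* Let $a_j=\langle v,\mu_j\rangle$, so that $\sum a_j=0$ and $\sum a_j^2\le\Delta$. Put
$$h(a)=\bar\Phi(u-a)-\bar\Phi(u)-a\phi(u)=a^2\psi(a),\qquad\psi(a)=\int_0^1(1-y)(u-ya)\phi(u-ya)\,dy.$$
For $a\le\sqrt\Delta$, $\psi$ is positive and increasing. Hence
$$p(v,u)=\bar\Phi(u)+K^{-1}\sum_jh(a_j)\le\bar\Phi(u)+K^{-1}\Delta\,\psi(\max_ja_j),$$
which gives (4). Also
$$p(e_k,u)\ge\bar\Phi(u)+K^{-1}\big[\Delta\psi(\sqrt\Delta)-\varepsilon\phi(u-\sqrt\Delta)\big].$$
Suppose $u\le3r$ and $a\ge\sqrt\Delta-L^{-5}$. Restricting the integral for $\psi'(a)$ to $y\in[1-2/L,1-1/L]$ gives $\psi'(a)\ge c'L^{-2}\phi(u-\sqrt\Delta)$. This proves (5).

For (6), at most $\Delta L$ indices have $a_j>L^{-1/2}$, and the others satisfy $\phi(u-a_j)\le C\phi(u)$. □

### The best possible threshold

The exponent $s_0$ is that of sparse normal mixture detection (Ingster, 1997; Donoho & Jin, 2004).

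**Theorem 2.3.**

(a) Let the frame $(e_j)$ be uniformly random. If $n/d\le K^{s_0}L^{-2}$, then $\Omega(S)\to0$ in probability for every estimator $S\succeq0$.

(b) If $n/d\ge K^{s_0}L^B$, some estimator, which uses $c$, has $\Omega(S)\to1$ in probability.

K-means and PCA commute with rotations, so (a) applies to them for every fixed frame.

*Proof.* (a) Use the unshifted mixture $P'$ and condition on $e_2,\dots,e_K$. Let $Q$ be the mixture with its first mean replaced by $0$. Under $\gamma$, put $Y_j=\exp(\sqrt\Delta\langle e_j,z\rangle-\Delta/2)$ and $T=\sum_{j\ge2}Y_j$. Then
$$\mathrm{KL}(P'\|Q)\le K^{-1}\,\mathbb E\Big[(Y_1-1)\log\frac{Y_1+T}{1+T}\Big].$$
Given $T$, the expectation is at most $\mathbb E(Y_1-1)\log Y_1=\Delta$.

For $c<1$ we improve this. The variables $\min(Y_j,K^{(1+c)/2})$ have mean $1-o(1)$, so $T\ge K/3$ except with probability $\exp(-K^{c'})$. On this event the expectation is at most
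$$3/K+\mathbb E\,Y_1\log(1+3Y_1/K)\le3/K+(3/\lambda)K^{\lambda(c-1)+\lambda^2c}\qquad(0<\lambda\le1).$$
Take $\lambda=\min(1,(1-c)/2c)$. In all cases we obtain $\mathrm{KL}(P'\|Q)\le CLK^{-s_0}$.

Normalize $\operatorname{tr}S=1$. Let $U$ be spanned by the eigenvectors with eigenvalue at least $1/(KL)$, so $\dim U\le KL$. The vector $e_1$ is uniform on the unit sphere of a space of dimension $d'=d-K+1$. For a fixed $U$, comparison with a Gaussian gives $\mathbb E\exp(d'|\Pi_Ue_1|^2/4)\le2^{\dim U/2}$. The variational formula for relative entropy then gives
$$\mathbb E|\Pi_Ue_1|^2\le C\,(nLK^{-s_0}+KL)/d\to0.$$
The same holds for each $e_j$, so $\operatorname{tr}(\Pi\Pi_U)=o(K)$ whp. Hence some $W\subset M$ of dimension $(1-o(1))K$ has $\|\Pi_U\Pi_W\|_{\rm op}=o(1)$. Then $\operatorname{tr}(\Pi_WS)\le o(1)+1/L$, and (1) applies.

(b) For $c>1$ use Theorem 3.1(b). For $c<1$, keep $\lceil dK^{s_0}L^B\rceil$ points. Set $u=r\sqrt\beta$, where $\sqrt\beta=\min(2\sqrt c,(1+c)/2\sqrt c)$. Then $\beta\le s_0$ and
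$$H:=\phi(u-\sqrt\Delta)/K\asymp K^{-(\beta+s_0)/2}.$$

Let $\hat p(v)=P_n(\langle v,x-\bar x\rangle>u)$. The relative deviation bound for halfspaces (Vapnik, 1998), together with (4), (6) and $|\bar x|\lesssim\sqrt{d/n}$, gives whp
$$\sup_v|\hat p(v)-p(v,u)|\lesssim\sqrt{K^{-\beta}d/n}.$$
For large $B$ the error is below $\delta H/10$, with $\delta=L^{-C}$ from (5). So the set $\{v:\hat p(v)\ge\sup\hat p-\delta H/2\}$ contains every $e_j$ and only aligned vectors. A maximal $1$-separated subset has exactly one vector $v_j$ within $L^{-2}$ of each $e_j$. Take $S=\sum_jv_jv_j^T$. □

## 3. Exact K-means clustering

**Theorem 3.1.** In the model of §1, the following hold in probability.

(a) If $n/d\le K^{s_{\rm KM}}L^{-B}$, then $\Omega(S_{\rm KM})\to0$.

(b) If $n/d\ge K^{s_{\rm KM}}L^B$, then $\Omega(S_{\rm KM})\to1$. After relabeling, the optimal partition agrees with the Bayes classifier on all but $o(n)$ points.

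*Remarks.* (1) Let $n/d=K^s$. If $c<3/2-\sqrt2\approx0.086$ and $2<s<s_{\rm KM}$, PCA succeeds and exact K-means fails. If $c>3/2-\sqrt2$ and $s_{\rm KM}<s<2$, the reverse holds. In both ranges the normalized matrices $S_{\rm KM}$ and $S_{\rm PCA}$ are asymptotically at the largest possible trace distance.

(2) For $c\le1/3$, $s_{\rm KM}-s_0=(1-2\sqrt c)^2$. For $1/3\le c<1$ the difference is positive.

(3) Label recovery for large $c$ is covered by Even et al. (2024). The main content here is $c<1$.

Put
$$g=K^{-(1-\sqrt c)_+^2},\qquad\kappa=\max(Kd/n,\,K^{-3}).$$
For $c<1$, the proof compares a gain of order $g$ per point from fitting the means with a gain of order $\sqrt\kappa$ from fitting the noise. These balance at $n/d=K/g^2=K^{s_{\rm KM}}$.

### Reduction to bounded codebooks

A codebook $\Theta$ is a set of at most $K$ words $\theta_k\in\mathbb R^d$. Define
$$f_\Theta(x)=\max_k\big(\langle\theta_k,x\rangle-|\theta_k|^2/2\big).$$
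K-means maximizes $P_nf_\Theta$. Let $k_\Theta(x)$ be the index of the nearest word and let $q_\Theta(x)$ be that word, so $q_\Theta=\nabla f_\Theta$ almost everywhere. Put $\Sigma_P(\Theta)=P(q_\Theta q_\Theta^T)$, and define $\Sigma_\gamma$ in the same way. Let $\mathcal C$ be the class of codebooks whose words have length at most $R=\sqrt{(4c+60)L}$.

**Lemma 3.2.** Assume only (2), $d\ge K$ and $\kappa\le1$. Whp:

(a) $\sup_{\mathcal C}|P_nf_\Theta-Pf_\Theta|\lesssim\sqrt\kappa$. This bound also holds in expectation, and with $\gamma$ in place of $P$.

(b) $|(P_n-P)\{x:(k_\Theta(x),j^*(x))\in E\}|\lesssim\sqrt\kappa$ for all $\Theta$ and all $E\subset[K]^2$.

(c) Some $\hat\Theta\in\mathcal C$ induces the optimal partition on all but $\kappa n$ points and satisfies
$$P_nf_{\hat\Theta}\ge\max_{\mathcal C}P_nf_\Theta-\tilde O(\kappa),\qquad\|S_{\rm KM}-\Sigma_P(\hat\Theta)\|_1\lesssim\sqrt\kappa.$$

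*Proof.* (a) Rounding each word to a $K^{-5}$-net leaves $\exp(CKdL)$ codebooks. It changes $P_nf$ by at most $K^{-5}(R+\sqrt{K/n}\,\|X\|_{\rm op})$, which has mean at most $\kappa$. It changes $Pf$ by at most $\kappa$. Each $f_\Theta(x)$ is sub-Gaussian with norm $O(L)$, and a union bound finishes the proof.

(b) The labels of $m$ points are determined by the signs of $mK^2$ linear functions of the $K(d+1)$ slopes and offsets. There are $2^{K^2}$ choices of $E$. So these sets have VC dimension $O(KdL)$.

(c) By chi-square tails and a union bound, whp every set $I$ of $m$ points satisfies
$$m^{-1}\Big|\sum_{i\in I}x_i\Big|^2\le2m\Delta+4d+12m\log(en/m).$$
Call a cluster large if it has at least $n_0=\kappa n/K$ points. Since $n_0\ge\max(d,nK^{-4})$, the centroid of a large cluster has length at most $R$. Let $\hat\Theta$ consist of these centroids.

A small cluster has $n_k|m_k|^2\le R^2n_0$. Reassigning its points therefore changes $nP_nf$ by $O(n_0L)$, and changes the unnormalized scatter by $O(n_0L)$ in trace norm. Points of large clusters keep their nearest word. Finally use (b) and $|\bar x|^2\lesssim d/n$. □

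### Below the threshold

The first step shows that the signal barely changes the objective of any codebook.

**Lemma 3.3.** Let $c<1$ and $\kappa\le1$. Then $\|P-\gamma\|_{\rm TV}\le K^{-c'}$, and whp
$$\sup_{\mathcal C}|P_nf_\Theta-\gamma_nf_\Theta|\lesssim g+\kappa.$$

*Proof.* The unshifted mixture has density $K^{-1}\sum_jY_j$ relative to $\gamma$. For $1<p<\min(2,1/c)$, the von Bahr–Esseen inequality gives
$$\mathbb E\Big|K^{-1}\sum_jY_j-1\Big|^p\le CK^{-(p-1)(1-pc)}.$$
The shift $\bar\mu=\sqrt\Delta\,\bar e$ has length $\sqrt{\Delta/K}$. This proves the first claim.

Fix $f=f_\Theta$ and put $F(x)=f(x-\bar\mu)$. The function $u\mapsto\mathbb E[F(z)\mid\langle e_j,z\rangle=u]$ is convex and $R$-Lipschitz. Its second derivative is a positive measure $\nu_j$ of mass at most $2R$. Gaussian integration by parts gives
$$\sum_j\int\phi\,d\nu_j=\mathbb E\sum_j\langle e_j,z\rangle\,\partial_{e_j}F(z)\le Rr,$$
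because $\nabla F$ takes at most $K$ values of length at most $R$.

Let $0\le y\le\sqrt\Delta$. Then $\phi(u-y)\le Kg\,\phi(u)$ when $u\le r$, and $\phi(u-y)\le g$ when $u>r$. By Taylor's formula,
$$\mathbb EF(z+\sqrt\Delta e_j)-\mathbb EF(z)-\sqrt\Delta\,\mathbb E\partial_{e_j}F(z)\le\Delta g\int(K\phi+1)\,d\nu_j.$$
Average over $j$, and use $\gamma f=\mathbb EF(z+\bar\mu)\ge\mathbb EF+\langle\bar\mu,\mathbb E\nabla F\rangle$. Together with Jensen's inequality this gives
$$0\le Pf-\gamma f\le\Delta g(Rr+2R)\lesssim g.\tag{7}$$

Now write $D=f(z+\mu_y)-f(z)=\langle q_\Theta(z),\mu_y\rangle+D'$. The first term has mean zero and second moment at most $\Delta R^2/K$. Convexity gives $0\le D'\le2R\sqrt\Delta$, and (7) gives $\mathbb ED'\lesssim g$. As $g\ge1/K$, we have $\mathbb ED^2\lesssim g$ and $|D|\lesssim1$. Bernstein's inequality on the net of Lemma 3.2 bounds the supremum by $\tilde O(g+\sqrt{g\kappa}+\kappa)$. □

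The second step concerns pure noise. Define
$$\mathcal D(\Theta,M)=\min\{\operatorname{tr}(\Pi_W\Sigma_\gamma(\Theta)):\ W\subset M,\ \dim W\ge K-1-K/L\}.$$

**Proposition 3.4.** There is a constant $C_0$ with the following property. Suppose $K^{-3}\le Kd/n\le L^{-C_0}$. Put $\eta=\sqrt\kappa L^{-C_0}$ and
$$\mathcal A=\{\Theta\in\mathcal C:\ \gamma_nf_\Theta\ge\max_{\mathcal C}\gamma_nf-\eta\}.$$
For any fixed $(K-1)$-dimensional $M$, whp every $\Theta\in\mathcal A$ has $\mathcal D(\Theta,M)\le1$.

If this failed, rotation invariance would produce many different near-optima, and a few new data points would raise the optimum too much. Perturbation arguments of this kind are familiar from the study of near-maxima of Gaussian fields (Chatterjee, 2014).

*Proof.* The failure probability does not depend on $M$. Suppose it is at least $1/L$. Then, with probability at least $1/(2L)$, the sample is such that failure occurs for a set of subspaces of Haar measure at least $1/(2L)$. Call such a sample *rich*.

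*Step 1: a rich sample has many near-optima.* Fix $\Theta$, and let $\Pi_\Theta$ project onto its span. Recall that $\operatorname{tr}\Sigma_\gamma(\Theta)\le R^2$. If $\mathcal D(\Theta,M)>1/4$, then at least $K/L$ squared singular values of $\Pi_\Theta\Pi$ exceed $1/(4R^2)$. Thus $\|\Pi_\Theta\Pi\|_F^2\ge c'K/L^2$.

For Haar-distributed $M$, the norm $\|\Pi_\Theta\Pi\|_F$ is a $1$-Lipschitz function of a random rotation, with mean at most $K/\sqrt d\le1$. By concentration, this event has probability at most $\exp(-c'Kd/L^2)$.

Take a maximal subset of $\mathcal A$ whose maps $q_\Theta$ are $\frac12$-separated in $L^2(\gamma)$. The function $\sqrt{\mathcal D}$ is $1$-Lipschitz in $q_\Theta$. So every failing $M$ has $\mathcal D>1/4$ for some member of this subset. For a rich sample the subset therefore contains $N$ codebooks, with $\log N\asymp Kd/L^2$.

*Step 2: their objectives are separated.* Let $T_s$ be the Ornstein–Uhlenbeck semigroup and $q=q_\Theta$. Since $f_\Theta$ is convex, $\nabla T_sq$ is positive semidefinite. Its operator norm is at most $R/\sqrt s$, and
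$$\mathbb E\operatorname{tr}\nabla T_sq=e^{-s}\,\mathbb E\langle z,q(z)\rangle\le Rr.$$
Consequently, in $L^2(\gamma)$,
$$\|q-T_sq\|^2\le\|q\|^2-\|T_sq\|^2=2\int_0^s\mathbb E\|\nabla T_tq\|_F^2\,dt\le4R^2r\sqrt s.$$
Choose $s=c'L^{-3}$ so that this is at most $1/64$. Any two of the $N$ codebooks then satisfy $\|T_s\nabla(f-f')\|\ge1/4$. The Hermite expansion gives $\|T_s\nabla h\|^2\le s^{-1}\operatorname{Var}h$. Hence
$$\operatorname{Var}_\gamma(f-f')\ge c'L^{-3}.$$

*Step 3: fresh points produce a gain.* Take $m\ge\log N$ new Gaussian points and put
$$V_a=\sum_{i=1}^m\big(f_a(z_i')-\gamma f_a\big),\qquad a\le N.$$
Let $G$ be a centered Gaussian vector with the same covariance. Sudakov's inequality gives $\mathbb E\max_aG_a\ge c'L^{-3/2}\sqrt{m\log N}$.

We compare $V$ and $G$ by replacing one summand at a time in $\lambda^{-1}\log\sum_ae^{\lambda V_a}$ (Chatterjee, 2005). Let $\xi$ be the current summand, of either type. Let $\langle\cdot\rangle$ denote the Gibbs average formed from the other summands, which are independent of $\xi$. By Jensen's inequality, the third-order remainder is at most
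$$C\lambda^2\,\langle|\xi|^3e^{\lambda|\xi|}\rangle\,\langle e^{\lambda|\xi|}\rangle.$$
Each $\xi_a$ is $R$-sub-Gaussian, so this has mean at most $C\lambda^2R^3$ when $\lambda R\le1$. With $\lambda=R^{-1}(\log N/m)^{1/3}$ we get
$$\mathbb E\max_aV_a\ge c'L^{-3/2}\sqrt{m\log N}-CR\,m^{1/3}(\log N)^{2/3}.\tag{8}$$
The first term dominates when $m\ge L^{13}Kd$.

*Step 4: the gain is too large.* Let $\mathcal F(n)=\mathbb E\max_{\mathcal C}\sum_{i\le n}f_\Theta(z_i)$. Averaging over subsamples of size $n$ gives
$$\mathcal F(n+m)\le(1+m/n)\mathcal F(n).$$

For a lower bound, let $v=\max_{\mathcal C}\gamma_nf$ and $w=\sup_{\mathcal C}|\gamma_nf-\gamma f|$. Each $\Theta\in\mathcal A$ has $\gamma f_\Theta\ge v-\eta-w$. So the maximum on $n+m$ points is at least
$$(n+m)(v-\eta)-mw+\max_{\mathcal A}\sum_{i\le m}\big(f_\Theta(z_i')-\gamma f_\Theta\big).$$
The last term always has nonnegative conditional mean, and for rich samples it obeys (8).

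Take expectations and use Lemma 3.2(a). For $\tau=m/n\in[L^{13}\kappa,1]$, and a constant $C_1$ independent of $C_0$, we obtain
$$L^{-C_1}\sqrt{\tau\kappa}\le2\eta+L^{C_1}\tau\sqrt\kappa.$$
Choose $\sqrt\tau\sim L^{-2C_1}/2$. This forces $\eta\ge L^{-3C_1}\sqrt\kappa/9$, a contradiction once $C_0\ge4C_1+14$. □

*Proof of Theorem 3.1(a).* Theorem 2.3(a) covers $n/d\le K^{s_0}L^{-2}$, which includes the whole claim for $c>1$. Otherwise $c<1$, $s_0>1$, and
$$g^2L^B\le\kappa=Kd/n\le K^{-c'}.$$
By Lemmas 3.2 and 3.3, $\hat\Theta$ maximizes $\gamma_nf$ up to $\tilde O(g+\kappa)$. This error is below $\eta$ for large $B$, so $\hat\Theta\in\mathcal A$.

Proposition 3.4 now gives $W\subset M$ of codimension at most $K/L$ with $\operatorname{tr}(\Pi_W\Sigma_\gamma(\hat\Theta))\le1$. The same two lemmas give $\|S_{\rm KM}-\Sigma_\gamma(\hat\Theta)\|_1\to0$. Comparison with the codebook $\{re_k\}$ gives $\operatorname{tr}S_{\rm KM}\ge(2-o(1))L$. By (1), $\Omega(S_{\rm KM})=O(1/L)$. □

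### Above the threshold

We need to know that correlations among words cannot improve much on orthogonal words. The next lemma adapts to unequal thresholds the tilting method of Mulgund (2026a; see also 2026b). It rests on the Gaussian correlation inequality for centered log-concave functions (Nakamura & Tsuji, 2025). We reproduce the known doubling proof of the case we need.

**Lemma 3.5.** Let $X$ be a centered Gaussian vector with unit variances. If all $u_k$ exceed an absolute constant, then
$$\Pr(X_k\le u_k\text{ for all }k)\ge\exp\Big(-\sum_k\big[\bar\Phi(u_k)+C\phi(u_k)^2\big]\Big).$$

*Proof.* Let $F_k\ge0$ be log-concave functions such that each $F_k\phi$ is a probability density of mean zero. We first show
$$Z(F):=\mathbb E\prod_kF_k(X_k)\ge1.\tag{9}$$
Put $F^+(y)=\mathbb E\,F(\frac{y+z}{\sqrt2})F(\frac{y-z}{\sqrt2})$ with $z\sim N(0,1)$. This function is log-concave, and $F^+\phi$ is the density of the normalized sum of two independent draws from $F\phi$.

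The integrand is even and log-concave in $z$. Rotate two independent copies of $X$ and apply the inequality of Šidák (1967) to their difference. This gives $Z(F)^2\ge Z(F^+)$. By the local central limit theorem, the iterates of $F_k\mapsto F_k^+$ converge pointwise to positive functions. Fatou's lemma gives $\liminf_mZ(F)^{2^m}>0$, which proves (9).

Let $\Gamma$ be the covariance of $X$. For $a>0$ define $w(a)$ by $\phi(w)/\Phi(w)=a$, and put
$$G_k(a)=a\,w(a)-\log\Phi(w(a))+a^2/2-au_k.$$
The derivative $G_k'(a)=w(a)+a-u_k$ decreases from $+\infty$ to $-u_k$. So
$$\mathcal H(a)=\sum_kG_k(a_k)-\tfrac12a^T\Gamma a$$
has a maximizer in $(0,\infty)^K$. At that point $s:=u+\Gamma a$ satisfies $s_k=w(a_k)+a_k$.

This identity says that $1_{\{y\le s_k\}}e^{a_ky}\phi(y)$ has mean zero. A Gaussian shift and (9) give
$$\Pr(X\le u)=e^{-a^T\Gamma a/2}\,\mathbb E\prod_k1_{\{X_k\le s_k\}}e^{a_kX_k}\ge e^{-a^T\Gamma a/2}\prod_ke^{a_k^2/2}\Phi(w(a_k))=e^{-\mathcal H(a)}.$$
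Finally, $\mathcal H(a)\le\sum_k\max G_k$. At the maximizer of $G_k$ we have $w+a=u_k$, so $w=u_k-O(\phi(u_k))$. Thus
$$\max G_k\le-\log\Phi(w)\le\bar\Phi(u_k)+C\phi(u_k)^2.\qquad\square$$

**Proposition 3.6.** Assume (2) in any dimension $d\ge K$, with $\varepsilon=L^{-B_1}$ for a sufficiently large constant $B_1$. Suppose $\Theta\in\mathcal C$ satisfies $Pf_\Theta\ge\max_{\mathcal C}Pf-\varepsilon g$. Then, with $P$-probability tending to one,
$$\big|q_\Theta(x)-\max(r,\sqrt\Delta)\,e_{j^*(x)}\big|=o(r).\tag{10}$$

*Proof.* Write $\theta_k=\rho_kv_k$ with $|v_k|=1$, and $f=f_\Theta$.

*Case $c>1$.* The codebook of true means shows that $Pf\ge cL-o(1)$. Link word $k$ to class $j$ if $\langle v_k,\mu_j\rangle>L^{1/4}$. By (2) each word has $O(\sqrt L)$ links, so all but $o(K)$ classes have at most $L$ links.

For a point of such a class, unlinked words score at most $L+o(L)$. A linked word scores at most $cL-|\theta_k-\mu_j|^2/2+o(L)$. These errors are $o(L)$ in mean, and the other classes contribute $o(L)$ to $Pf$. Since $c>1$, the winning word must be within $o(r)$ of $\mu_y$ whp. Also $y=j^*(x)$ whp, which gives (10).

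*Case $c<1$, Step 1: the level of the winning score.* Put
$$t_*=L-\tfrac12\log L,\qquad Y=\max_j\tfrac12\langle e_j,x\rangle_+^2.$$
Given class $j$, the coordinates $\langle e_k,x\rangle$ are independent normals of variance one. The $j$th has mean at most $\sqrt c\,r$, and (2) gives
$$\sum_{k\ne j}\langle e_k,\mu_j\rangle^2\le1/L.\tag{11}$$
The standard estimates for maxima of independent normals therefore give three facts:

- $P(Y-t_*)^2=O(1)$.
- The gap between the two largest values of $\frac12\langle e_j,x\rangle_+^2$ is asymptotically exponential.
- The codebook $\{re_k\}$ has value $PY-o(1)$.

In particular $Pf\ge PY-o(1)$.

Word $k$ scores above $t>0$ exactly when $\langle v_k,x\rangle$ exceeds
$$u_k(t)=t/\rho_k+\rho_k/2\ge\sqrt{2t}.$$
A zero word has $u_k=\infty$. Put $\Lambda(t)=\sum_kp(v_k,u_k(t))$. By (4),
$$P(f>t_*+y)\le\Lambda(t_*+y)\le Ce^{-c'y}\qquad(y\ge0).$$
It follows that $P(t_*-f)_+=O(1)$, and so $\Lambda(t_*-C)\ge1/2$.

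Let $t_0=t_*-A\log L$ for a constant $A$. Markov's inequality gives $P(f\le t_0)\to0$. For $t\ge t_0$ and $a\le\sqrt\Delta$,
$$\frac d{dt}\log\bar\Phi(u_k(t)-a)\le-\frac{u_k-a}{\rho_k}\le-\frac{1-\sqrt c}4.$$
We can therefore fix $A=A(c)$ so that $\Lambda(t_0)\ge L^3$. For all $t\ge t_0$ we have $\phi(u_k)\lesssim1/K$ and $\phi(u_k-\sqrt\Delta)\lesssim g$.

*Step 2: comparison with an aligned codebook.* Let $f'$ belong to the codebook $\{\rho_ke_k\}$, which has the same word lengths as $\Theta$. Put
$$\Lambda'(t)=\sum_kp(e_k,u_k(t)),\qquad\zeta=g^2+1/K.$$
Let $t\ge t_0$. Apply Lemma 3.5 within each class, then use Jensen's inequality and (6). This gives
$$P(f\le t)\ge e^{-\Lambda(t)}-\tilde O(\zeta).$$

For $f'$ the scores are independent within each class $j$. So $P(f'\le t\mid j)\le e^{-\Lambda'_j}$, where $\Lambda'_j=\sum_k\bar\Phi(u_k-\langle e_k,\mu_j\rangle)$. The $\Lambda_j'$ average to $\Lambda'$, and by (11) they differ from it by $\tilde O(g+K^{-1/2})$. A second-order expansion gives
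$$P(f'\le t)\le e^{-\Lambda'(t)}\big(1+\tilde O(\zeta)\big).$$

By (5), $\Lambda'-\Lambda\ge-\tilde O(\varepsilon g)$ on $[t_0,\infty)$. In particular $P(f'\le t_0)\le2e^{-L^3}$, so $P(t_0-f')_+\le\zeta$ by Cauchy–Schwarz. Also $P(f-L^2)_+\le\zeta$. Integrating the difference of the distribution functions, we obtain
$$\varepsilon g\ge Pf'-Pf\ge\int_{t_0}^{L^2}e^{-\Lambda'}(\Lambda'-\Lambda)\,dt-\tilde O(\zeta).\tag{12}$$

*Step 3: the winning word is aligned.* Call a word *typical* if $|\rho_k-r|\le A'\sqrt{\log L}$. We have $u_k(t)^2/2\ge t+(\rho_k-\sqrt{2t})^2/8$. So we can fix $A'=A'(c)$ such that atypical words satisfy $\bar\Phi(u_k(t_0))\le1/(KL)$.

Let $b$ be the number of typical words that are not aligned. For $t\in[L,L+1]$ we have $\Lambda'\le2$ by (4). On this interval, typical words satisfy $u_k\le r+O(\log L/\sqrt L)$, so $g\lesssim\phi(u_k-\sqrt\Delta)$. By (5),
$$\Lambda'-\Lambda\ge L^{-C}gb/K-\tilde O(\varepsilon g)\qquad\text{on }[L,L+1].$$
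Now (12) gives $b/K\lesssim\varepsilon+\zeta/g$. Since $0<c<1$, we have $\zeta/g\le K^{-c'}$.

By (4), the probability that an atypical or unaligned word scores above $t_0$ is at most $1/L+\tilde O(b/K+g)$. This tends to zero for large $B_1$. So whp the winning word is typical and aligned with some $e_{j(x)}$.

*Step 4: it is the Bayes direction.* The error from replacing each aligned $v_k$ by its $e_j$ is at most $R\max_k|\langle v_k-e_j,x\rangle|$, which has mean $O(1/L)$. On the event of Step 3, therefore,
$$f\le\tfrac12\langle e_{j(x)},x\rangle_+^2+o(1)\le Y+o(1).$$
Off this event, use the bounded second moments of $(f-t_*)_+$ and $Y-t_*$. We get $P(f-Y)_+\to0$.

Since $Pf\ge PY-o(1)$, it follows that $f-Y\to0$ in probability. The limit law of the gap then forces $j(x)=j^*(x)$ whp. This proves (10). □

*Proof of Theorem 3.1(b).* Here $\kappa\le g^2L^{-B}$. For large $B$, Lemma 3.2 shows that $\hat\Theta$ satisfies the hypothesis of Proposition 3.6. The label $j^*(x)$ is uniform and $|q_{\hat\Theta}|\le R=O(r)$. So (10) gives
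$$\Big\|\Sigma_P(\hat\Theta)-\frac{\max(r^2,\Delta)}K\sum_je_je_j^T\Big\|_1=o(L).$$
By Lemma 3.2(c), $\Omega(S_{\rm KM})\to1$.

Label each word by its nearest direction $e_j$. By Lemma 3.2(b), this labeling agrees with $j^*$ on all but $o(n)$ sample points. It must use $(1-o(1))K$ labels. Only $o(K)$ labels are therefore repeated, and it can be made one-to-one at a cost of $o(n)$ points. □

### K-means after PCA reduction

**Theorem 3.7.** In the model of §1, let $n/d\ge K^2L^B$. Compute the leading $K$-dimensional principal subspace $U$ from half of the data. Solve K-means exactly on the other half, projected to $U$. In probability, the resulting scatter has $\Omega\to1$, and the partition agrees with the Bayes classifier on all but $o(n)$ of these points after relabeling.

*Proof.* Condition on the first half. By (3), there is an isometry from $M$ into $U$ that moves unit vectors by $O(L^{-B/2})$. Extend it to $\mathrm{span}(e_j)=M\oplus\mathbb R\bar e$. The images $e_j'$ are orthonormal, and
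$$|e_j'-e_j|=O(L^{-B/2}+K^{-1/2}).$$
For large $B$, the projected means satisfy (2) with the frame $(e_j')$ and $\varepsilon=L^{-B_1}$.

The projected problem has dimension $K$, so its parameter is $\kappa=O(K^{-2}L^{-B})=O(g^2L^{-B})$. Lemma 3.2 and Proposition 3.6 apply.

Finally, $\max_j|\langle e_j'-e_j,x\rangle|\le L^{-2}$ whp, which is much smaller than the gap between the two largest coordinates. The two frames thus give the same Bayes label whp. Conclude as in Theorem 3.1(b). □

## 4. Discussions

For $c<3/2-\sqrt2$ and $n/d=K^s$ with $2<s<s_{\rm KM}$, Theorems 3.1 and 3.7 answer the second question of §1. K-means after PCA recovers the Bayes partition, while the global optimum in the full space misses almost all of the cluster subspace. PCA reduction can therefore give a statistical benefit that exact optimization in the full space does not.

The exponents have a common interpretation, which is not needed for the proofs. When the Gaussian background dominates, counting projections above $\sqrt{2\beta\log K}$ separates signal from noise at exponent $2+2(\sqrt\beta-\sqrt c)^2-\beta$. For $c\le1/3$ the best level is $\beta=4c$. The cells of K-means have mass about $1/K$, which fixes its level at $\beta=1$. The two levels coincide at $c=1/4$.

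The results assume equal weights, orthogonal means of equal length, and $d\ge K^2$. They leave a polylogarithmic window at each threshold and do not cover $c=1$. Failure is stated for the scatter matrix, which weights each direction by the variance it explains. We make no failure claim for the unweighted span of the centroids. The estimator of Theorem 2.3(b) is not claimed to be efficient.
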